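# Strict versus Closed Until: The Exact Cost of Translating Mission-Time LTL into Signal Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The until operator of Signal Temporal Logic (STL) requires its left operand to hold also at the instant where the right operand is reached. The strict until of Mission-time Linear Temporal Logic (MLTL) does not. The STLSat paper of Zamponi, Lammel, Bartocci and Chiari relates the two operators by rewriting rules, and in both directions these rules can produce exponentially large formulas. We study how far they can be improved, for future-time formulas written as trees and without auxiliary signals.

From MLTL to STL, the worst case **cannot be improved by a single atom**. For every $\ell$ we construct an MLTL formula with $\ell$ atom occurrences, one Boolean signal and $O(\ell)$-bit time bounds whose smallest STL equivalent has exactly $2^\ell-1$ atom occurrences. The lower bound also holds in dense time.

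In the opposite direction, the exponential growth **is avoidable**. Every bounded discrete-time STL formula with $\ell$ atom occurrences has a strict normal form, the input format of the STLSat tableau, with at most $\ell^{\log_2 3}$ atom occurrences. This bound is optimal among translations that replace one operator at a time.

## 1 Introduction

Signal Temporal Logic (STL) [3] and Mission-time Linear Temporal Logic (MLTL) [4, 5] are used to state timed requirements of cyber-physical systems. On Boolean signals in discrete time they differ only in the until operator. STL uses a *closed* until, whose invariant must still hold when the target is reached. MLTL uses a *strict* until, which releases the invariant one instant earlier and checks it only inside the time window.

The satisfiability checker STLSat [1] handles both logics, and its authors give equivalences that express each operator through the other. These serve two purposes.

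**Embedding.** Eliminating the strict until turns an MLTL requirement into an STL requirement. The rule in [1] makes two copies of the target.

**Normalization.** The tableaux of [1, 2] take formulas in *strict normal form*, so every closed until must be eliminated first. The rule in [1, 2] makes three copies of the invariant.

On nested formulas both rules give exponential growth. We show that this is necessary in the first case and unnecessary in the second. Hence the two logics, although equally expressive on Boolean signals, are far from equally succinct.

**Example.** Consider a start-up procedure with $n$ stages, run in the order $n,\dots,1$. Stage $i$ may be skipped. Otherwise it lasts at most $2^{i-1}$ time units, during which $p_i$ must hold. The procedure ends when the ready signal $q$ is seen. In MLTL this is the formula $\nu_n$, where

$$\nu_0 := q,\qquad \nu_i := p_i\ \mathsf{sU}_{[0,2^{i-1}]}\ \nu_{i-1}.$$

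Suppose each $p_i$ is constant in time, and read these constants as the binary digits of a number $c$. Then $\nu_n$ says that $q$ occurs within $c$ time units. Thus a single occurrence of $q$ is monitored against $2^n$ different deadlines.

We prove that STL cannot do this: each atom occurrence can make the formula switch from false to true at only one fixed delay. The formula $\nu_{20}$ has 21 atoms, while every equivalent STL formula has more than a million.

Throughout, the size of a formula is its number of atom occurrences. Translations must preserve equivalence and may not add signals. Our contributions are:

1. the exact worst-case cost $2^\ell-1$ of translating discrete-time MLTL formulas of size $\ell$ into STL, with a lower bound that also holds in dense time (Theorem 4);
2. a proof that the rule of [1] gives a smallest STL equivalent, among those with single-variable atoms, for every positive read-once formula with generic time bounds (Theorem 5);
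3. bounds on how much named subformulas and short horizons reduce the gap (Corollary 6 and Proposition 7);
4. a strict normal form of size at most $\ell^{\log_2 3}$ for bounded discrete-time STL, which is optimal among operator-by-operator translations (Theorems 9 and 10).

Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 treats the translation into STL, and Section 5 the strict normal form. Section 6 lists open questions. Proofs are in Appendix A.

## 2 Related Work

**Variants of until.** Strict normal form is due to Melani, Bartocci and Chiari [2], and the translations in both directions are stated in [1]. Furia and Rossi [6] compared the expressive power of several until conventions in dense time, where the closed until is called *matching*. These works give translations and expressiveness results. We know of no earlier size lower bound between the closed and the strict until, and of no earlier polynomial-size strict normal form.

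**Monitoring.** The monitor of Maler and Nickovic [3] evaluates an until by shifting interval endpoints backwards in time. The validity intervals of [1] add up time bounds along each branch of a formula. Our Lemma 1 builds on both ideas and records exactly which shift applies to which endpoint. Rule (R4) in Section 5 adapts a known decomposition of the bounded until into an eventually and an untimed until [7], also used in the recent dense-time tableau of Yu, Lee and Bae [8].

**Succinctness.** Exponential gaps are known for other features of temporal logics, such as past operators [9, 10]. They are usually proved with automata or with formula-size games [11]. In propositional logic, a change of complete basis costs only a polynomial [12]. In modal logic, bi-implication can save an exponential [13]. Our lower bound uses a direct count of delays, which depends on the metric nature of STL.

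## 3 Background

**Signal Temporal Logic.** The time domain is $\mathbb T=\mathbb N$ (discrete time) or $\mathbb T=\mathbb R_{\ge0}$ (dense time), and intervals are understood as subsets of $\mathbb T$. A signal $w$ gives a real value to each variable at each time. An *atom* $\alpha$ is any predicate on the values of the variables at one instant. A *proposition* $p$ is the atom $x_p=1$. STL formulas are given by

$$\varphi ::= \top \mid \alpha \mid \neg\varphi \mid \varphi\lor\varphi \mid \varphi\ \mathsf U_{[a,b]}\ \varphi,\qquad a,b\in\mathbb T,\ a\le b.$$

The formula $\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2$ holds at $t$ iff there is a *witness* $t'\in[t+a,t+b]$ such that the *target* $\varphi_2$ holds at $t'$ and the *invariant* $\varphi_1$ holds throughout $[t,t']$. The operators $\land$, $\mathsf F_I\varphi:=\top\,\mathsf U_I\,\varphi$ and $\mathsf G_I\varphi:=\neg\mathsf F_I\neg\varphi$ are abbreviations. Bi-implication is not a primitive. In the lower bounds of Section 4, the STL formula may also use unbounded intervals $[a,\infty)$.

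**Strict formulas and MLTL.** The strict until $\varphi_1\,\mathsf{sU}_{[a,b]}\,\varphi_2$ is defined in the same way, except that $\varphi_1$ is required only on $[t+a,t')$. Its *width* is $b-a$. The strict release is $\varphi_1\,\mathsf{sR}_I\,\varphi_2:=\neg(\neg\varphi_1\,\mathsf{sU}_I\,\neg\varphi_2)$.

A *strict formula* uses $\mathsf{sU}$ in place of $\mathsf U$. It may use $\mathsf F$ and $\mathsf G$, since $\mathsf F_I\varphi\equiv\top\,\mathsf{sU}_I\,\varphi$. MLTL consists of the discrete-time strict formulas whose atoms are propositions. A strict formula is in *strict normal form* if it is written with $\land,\lor,\mathsf{sU},\mathsf{sR}$ and negation is applied only to atoms and $\top$.

In discrete time, the rules of [1] for the two untils are

$$\varphi_1\,\mathsf{sU}_{[a,b]}\,\varphi_2\ \equiv\ \mathsf F_{[a,a]}\big((\varphi_1\lor\varphi_2)\,\mathsf U_{[0,b-a]}\,\varphi_2\big),\tag{R1}$$

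$$\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2\ \equiv\ \mathsf G_{[0,a]}\varphi_1\land\big(\varphi_1\,\mathsf{sU}_{[a,b]}\,(\varphi_1\land\varphi_2)\big).\tag{R2}$$

**Size and equivalence.** The size $|\varphi|$ is the number of atom occurrences in the syntax tree of $\varphi$. Operators, time bounds and $\top$ are free, so a lower bound on size is also a lower bound on length. Pushing negations to the atoms does not change the size.

Two formulas are *equivalent* if they agree at time $0$ on every signal. Since all operators refer to the future, they then agree at all times. The *horizon* of a formula is the largest sum of upper time bounds along a branch of its syntax tree.

## 4 From MLTL to STL

We first isolate a rigidity property of the closed until. We then construct signals on which the strict until violates it.

### 4.1 Delays of an STL Formula

To each STL formula $\Phi$ we assign two sets $D^\uparrow(\Phi)$ and $D^\downarrow(\Phi)$ of pairs $(\alpha,d)$, where $\alpha$ is an atom and $d$ is a *delay*. We write $e+D$ for $\{(\alpha,e+d):(\alpha,d)\in D\}$.

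| $\Phi$ | $D^\uparrow(\Phi)$ | $D^\downarrow(\Phi)$ |
|---|---|---|
| $\top$ | $\emptyset$ | $\emptyset$ |
| $\alpha$ | $\{(\alpha,0)\}$ | $\{(\alpha,0)\}$ |
| $\neg\varphi$ | $D^\downarrow(\varphi)$ | $D^\uparrow(\varphi)$ |
| $\varphi_1\lor\varphi_2$ | $D^\uparrow(\varphi_1)\cup D^\uparrow(\varphi_2)$ | $D^\downarrow(\varphi_1)\cup D^\downarrow(\varphi_2)$ |
| $\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2$ | $D^\uparrow(\varphi_1)\cup\big(b+D^\uparrow(\varphi_2)\big)$ | $a+\big(D^\downarrow(\varphi_1)\cup D^\downarrow(\varphi_2)\big)$ |

If $b=\infty$, the set $b+D^\uparrow(\varphi_2)$ is omitted. Each atom occurrence contributes at most one pair to each set, so **both sets have at most $|\Phi|$ elements**.

A signal is *integral* if it is constant on $[m,m+1)$ for each $m\in\mathbb N$. Every discrete-time signal is integral. A variable of an integral signal *changes at* $m$ if its values at $m-1$ and $m$ differ.

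**Lemma 1.** *Let $\Phi$ be an STL formula, in discrete or dense time, and fix a signal.*

*(i) Let $s<s'$. If $\Phi$ is false at $s$ and true at $s'$, then for some $(\alpha,d)\in D^\uparrow(\Phi)$ the truth value of $\alpha$ is not constant on $[s+d,s'+d]$. If $\Phi$ is true at $s$ and false at $s'$, the same holds with $D^\downarrow(\Phi)$.*

*(ii) If the signal is integral and $\Phi$ is false at $0$ and true at $1$, then for some $(\alpha,d)\in D^\uparrow(\Phi)$ a variable of $\alpha$ changes at $\lfloor d\rfloor+1$.*

The sets do not depend on the signal. The strict until behaves differently: it passes on a rise of its target with delay $a$ when the invariant is false, and with delay $b$ when the invariant is true. This already gives the bound for the example.

**Theorem 2.** *In discrete and in dense time, every STL formula equivalent to $\nu_n$ has size at least $2^n$.*

The formula $\nu_n$ has size $n+1$ and can be written with $O(n^2)$ bits. Its horizon is $2^n-1$, so STL needs as many atoms as there are integer instants in the horizon.

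All intervals of $\nu_n$ start at $0$. On such intervals, $\mathsf{sU}$ is the ordinary until with the invariant on $[t,t')$. Theorem 2 therefore also separates the closed and the half-open definition of STL itself.

### 4.2 Step Signals

To obtain exact bounds, we must also count the copies of the invariants. A formula is *positive read-once* if it is built from propositions with $\land,\lor,\mathsf F,\mathsf G,\mathsf{sU}$, has integer time bounds, and contains each proposition at most once.

A *step assignment* gives each proposition $p$ a time $\tau(p)\in\mathbb Z\cup\{\pm\infty\}$. It defines the integral signal in which $x_p=1$ at times $t\ge\tau(p)$ and $x_p=0$ before. On this signal, every positive read-once formula $\sigma$ holds exactly at the times $t\ge\tau(\sigma)$. Writing $\tau_i=\tau(\sigma_i)$, these times are given by the middle column below. The right column defines a set $\Delta(\sigma)$ of pairs, with $\Delta_i=\Delta(\sigma_i)$.

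| $\sigma$ | $\tau(\sigma)$ | $\Delta(\sigma)$ |
|---|---|---|
| $p$ | $\tau(p)$ | $\{(p,0)\}$ |
| $\sigma_1\land\sigma_2$ | $\max(\tau_1,\tau_2)$ | $\Delta_1\cup\Delta_2$ |
| $\sigma_1\lor\sigma_2$ | $\min(\tau_1,\tau_2)$ | $\Delta_1\cup\Delta_2$ |
| $\mathsf F_{[a,b]}\sigma_1$ | $\tau_1-b$ | $b+\Delta_1$ |
| $\mathsf G_{[a,b]}\sigma_1$ | $\tau_1-a$ | $a+\Delta_1$ |
| $\sigma_1\,\mathsf{sU}_{[a,b]}\,\sigma_2$ | $\min\big(\tau_2-a,\ \max(\tau_1-a,\tau_2-b)\big)$ | $(a+\Delta_1)\cup(a+\Delta_2)\cup(b+\Delta_2)$ |

For the last row, observe that the formula holds at $t$ iff either $t+a\ge\tau_2$, or both $t+a\ge\tau_1$ and $t+b\ge\tau_2$. This is so in both time domains.

The next lemma says that every pair in $\Delta(\sigma)$ can be realized while all steps avoid a prescribed set of times.

**Lemma 3.** *Let $\sigma$ be positive read-once. For each proposition $p$, let $Z_p$ be a finite set of integers whose cardinality is at most the width of every $\mathsf{sU}$ in $\sigma$. Let $(p,d)\in\Delta(\sigma)$ and $r\in\mathbb Z$ satisfy $r+d\notin Z_p$. Then some step assignment has $\tau(\sigma)=r$ and $\tau(p')\notin Z_{p'}$ for all propositions $p'$ of $\sigma$.*

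### 4.3 Optimality of the Rewriting Rule

**Theorem 4 (Exact worst case).** *Let $\ell\ge1$.*

*(i) In discrete time, every strict formula of size $\ell$ has an equivalent STL formula of size at most $2^\ell-1$.*

*(ii) There is an MLTL formula $\mu_\ell$ of size $\ell$, with a single proposition and time bounds of $O(\ell)$ bits, such that every equivalent STL formula has size at least $2^\ell-1$. This also holds when both formulas are read in dense time.*

The upper bound is that of (R1), with constant invariants simplified. The rule is also optimal on a large class of individual formulas.

For a positive read-once $\sigma$, let $k(p)$ be the number of strict untils whose target contains $p$. Rule (R1) turns $\sigma$ into an STL formula of size

$$N(\sigma)=\sum_p 2^{k(p)}.$$

We call the time bounds of $\sigma$ *generic* if two conditions hold:

- every $\mathsf{sU}$ has width at least $N(\sigma)$;
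- for each $p$, the widths of the $k(p)$ strict untils whose target contains $p$ have $2^{k(p)}$ distinct subset sums.

**Theorem 5 (Optimality on individual formulas).** *Let $\sigma$ be positive read-once with generic time bounds. In discrete and in dense time, every equivalent STL formula whose atoms each read one variable has size at least $N(\sigma)$. Moreover, if the syntax tree is fixed and its intervals are drawn independently and uniformly among the integer subintervals of $[0,B]$, the bounds are generic with probability $1-O(1/B)$.*

The constant in $O(1/B)$ depends on the syntax tree.

### 4.4 Named Subformulas and Short Horizons

Rule (R1) has linear cost if every copied subformula can be given a name. We show that a few names are not enough.

An *STL formula with $k$ names* is a list $\theta_1,\dots,\theta_{k+1}$, in which $\theta_j$ may use names of earlier entries as leaves. It denotes the unfolding of $\theta_{k+1}$. Its size is the total number of occurrences of atoms and names. We assume that each entry has at least one such occurrence.

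**Corollary 6.** *In discrete time, the least size of an STL formula with $k$ names equivalent to $\nu_n$ lies between $(k+1)\,2^{n/(k+1)}$ and $4(k+1)\,2^{n/(k+1)}$.*

In particular, size polynomial in $n$ requires $\Omega(n/\log n)$ names.

Our examples have exponentially large time bounds. A result of Kuhtz and Finkbeiner [14] implies that an exponential gap is impossible when the horizon is polynomial.

**Proposition 7.** *Every discrete-time strict formula with $m$ syntax nodes and horizon at most $H$, where $H\ge2$, has an equivalent STL formula of size $2^{O(\log^3(mH))}$.*

## 5 A Polynomial Strict Normal Form

In this section time is discrete and all intervals are bounded.

### 5.1 Two Rules for the Closed Until

Consider the left-nested formula $(\cdots(p_1\,\mathsf U_{I_2}\,p_2)\cdots)\,\mathsf U_{I_\ell}\,p_\ell$. Rule (R2) maps it to a formula of size $(3^\ell-1)/2$. The JUMP rule of [1] associates a validity interval with each atom occurrence, so it inherits this growth.

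Unlike the strict until, the closed until lets us choose which operand to copy.

**Lemma 8.** *For all formulas $\varphi_1,\varphi_2$ and all $a\le b$,*

$$\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2\ \equiv\ \mathsf G_{[0,a]}\varphi_1\land\big((\mathsf F_{[1,1]}\varphi_1)\,\mathsf{sU}_{[a,b]}\,\varphi_2\big),\tag{R3}$$

$$\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2\ \equiv\ \mathsf F_{[a,b]}\varphi_2\land\mathsf G_{[0,a]}\big(\varphi_2\,\mathsf{sR}_{[0,b-a]}\,\varphi_1\big).\tag{R4}$$

Rule (R3) uses the invariant twice and the target once, and (R4) does the reverse. We always copy the smaller operand.

**Theorem 9 (Normal form).** *Every bounded discrete-time STL formula of size $\ell$ has an equivalent strict normal form of size at most $\ell^{\log_2 3}$, computable in polynomial time.*

The left-nested formula now has a normal form of size $2\ell-1$. For $\ell=15$ this is 29 atoms, against 7,174,453 with (R2). Both new rules preserve the polarity of every atom, on which the shared-variable optimization of [1] depends.

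### 5.2 Optimality among Local Translations

A translation is *local* if it keeps atoms and Boolean connectives and treats each $\varphi_1\,\mathsf U_I\,\varphi_2$ as follows. It chooses a strict formula $T$ over two propositions $p,q$ that is equivalent to $p\,\mathsf U_I\,q$. It then replaces every occurrence of $p$ in $T$ by a local translation of $\varphi_1$, and every occurrence of $q$ by a local translation of $\varphi_2$.

All choices may depend on the whole input, and different copies may be translated differently. Rule (R2) and the translation of Theorem 9 are both local.

**Theorem 10.** *Let $\beta$ be a complete binary tree of closed untils with $\ell=2^h$ atoms at its leaves, in which every interval has the form $[0,b]$ with $b\ge1$. Every local translation of $\beta$ has size at least $3^h=\ell^{\log_2 3}$.*

## 6 Conclusions

For bounded discrete-time formulas, the two translations between the until operators have very different costs. Eliminating the strict until costs exactly $2^\ell-1$ atoms in the worst case, so the rule of [1] is optimal. Eliminating the closed until costs at most $\ell^{\log_2 3}$. A tool that exchanges or mines requirements as formula trees therefore loses at most a polynomial by adopting the strict operator, and can lose an exponential by adopting only the closed one.

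Three questions remain open. First, Theorem 10 covers only local translations, and we have no superlinear lower bound for arbitrary strict normal forms. Second, the lower bounds of Section 4 do not cover STL extended with past operators or primitive bi-implication. Third, our results concern formula size. We have not measured how the new normal form affects the running time of a tableau, where one may also name subformulas by fresh signals if only satisfiability is to be preserved.

## A Theorem Proofs

In all signals constructed below, variables that are not mentioned are constantly $0$.

**Proof of Lemma 1.** Say that a formula *rises in* an interval if it is false at some point of the interval and true at a later one. Define *falls in* dually.

We prove (i) by induction on $\Phi$. The induction hypothesis gives the following: if a subformula $\varphi$ rises in $[s+e,s'+e]$, then for some $(\alpha,d)\in e+D^\uparrow(\varphi)$ the atom $\alpha$ is not constant on $[s+d,s'+d]$. The same holds for falls and $D^\downarrow$.

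The cases of $\top$, atoms and negation are immediate. If a disjunction is false at one of $s,s'$ and true at the other, then some disjunct has the same two truth values, and the hypothesis applies. It remains to treat $\Phi=\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2$.

*Case 1: $\Phi$ is false at $s$ and true at $s'$.* Let $t'$ be a witness at $s'$, so that $\varphi_1$ holds on $[s',t']$. If $\varphi_1$ is false somewhere in $[s,s')$, then it rises in $[s,s']$, and we obtain a pair in $D^\uparrow(\varphi_1)$.

Otherwise $\varphi_1$ holds on $[s,t']$. Since $t'\ge s+a$ and $t'$ is not a witness at $s$, we have $t'>s+b$. In particular $b$ is finite. The time $s+b$ is not a witness at $s$ either, although $\varphi_1$ holds on $[s,s+b]$. Hence $\varphi_2$ is false at $s+b$. It is true at $t'\le s'+b$, so it rises in $[s+b,s'+b]$. We obtain a pair in $b+D^\uparrow(\varphi_2)$.

*Case 2: $\Phi$ is true at $s$ and false at $s'$.* Let $t'$ be a witness at $s$. Both operands hold at $t'$. If $t'\ge s'+a$, then $t'$ would also be a witness at $s'$. Hence $s+a\le t'<s'+a$.

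The time $s'+a$ is not a witness at $s'$. So either $\varphi_2$ is false at $s'+a$, or $\varphi_1$ is false at some $u\in[s',s'+a]$. In the latter case $u>t'$, because $\varphi_1$ holds on $[s,t']$. Either way, one operand falls in $[s+a,s'+a]$. We obtain a pair in $a+(D^\downarrow(\varphi_1)\cup D^\downarrow(\varphi_2))$.

For (ii), apply (i) with $s=0$ and $s'=1$. On an integral signal, an atom can be nonconstant on $[d,d+1]$ only if one of its variables changes at the unique integer in $(d,d+1]$. That integer is $\lfloor d\rfloor+1$. ∎

**Proof of Theorem 2.** Let $\Phi$ be equivalent to $\nu_n$, and fix an integer $c$ with $0\le c<2^n$. Make $p_i$ constantly true if the binary digit of $c$ with weight $2^{i-1}$ is $1$, and constantly false otherwise. Make $q$ true exactly from time $c+1$ on.

We have $\top\,\mathsf{sU}_{[0,b]}\,\varphi\equiv\mathsf F_{[0,b]}\varphi$ and $\neg\top\,\mathsf{sU}_{[0,b]}\,\varphi\equiv\varphi$. On this signal, $\nu_n$ therefore agrees with $\mathsf F_{[0,c]}q$, which is false at $0$ and true at $1$.

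The only change of the signal is at $c+1$. By Lemma 1(ii), some $(\alpha,d)\in D^\uparrow(\Phi)$ has $\lfloor d\rfloor=c$. This holds for $2^n$ values of $c$, so $|\Phi|\ge|D^\uparrow(\Phi)|\ge2^n$. ∎

**Proof of Lemma 3.** We use induction on $\sigma$. Assigning $+\infty$ to all propositions of a subformula gives it step time $+\infty$, and likewise for $-\infty$. Infinite values never lie in a set $Z_{p'}$. Different operands have no proposition in common, so they can be assigned independently.

- If $\sigma=p$, set $\tau(p)=r$.
- For $\land$, apply the hypothesis to the operand containing $p$ and give the other operand step time $-\infty$. For $\lor$, do the same with $+\infty$.
- For $\mathsf F_{[a,b]}\sigma_1$, apply the hypothesis to $(p,d-b)$ and $r+b$. For $\mathsf G_{[a,b]}\sigma_1$, apply it to $(p,d-a)$ and $r+a$.

Now let $\sigma=\sigma_1\,\mathsf{sU}_{[a,b]}\,\sigma_2$. There are three cases.

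1. If $(p,d-a)\in\Delta_2$, use the hypothesis to obtain $\tau_2=r+a$, and set $\tau_1=+\infty$. Then $\tau(\sigma)=\tau_2-a=r$.
2. If $(p,d-b)\in\Delta_2$, obtain $\tau_2=r+b$ and set $\tau_1=-\infty$. Then $\tau(\sigma)=\tau_2-b=r$.
3. If $(p,d-a)\in\Delta_1$, obtain $\tau_1=r+a$. Choose any $(p_2,d_2)\in\Delta_2$. The interval $[r+a,r+b]$ contains $b-a+1>|Z_{p_2}|$ integers, so one of them, $r_2$, satisfies $r_2+d_2\notin Z_{p_2}$. Use the hypothesis to obtain $\tau_2=r_2$. Then $\tau_2-b\le r\le\tau_2-a$, and therefore $\tau(\sigma)=\min(\tau_2-a,\max(r,\tau_2-b))=r$. ∎

**Proof of Theorem 4.** (i) Rule (R1) is valid because the first instant of the window at which $\varphi_2$ holds can be taken as the witness on both sides. We apply it bottom-up and prove the bound by induction, including formulas of size $0$.

Let the operands of a binary operator have sizes $\ell_1$ and $\ell_2$. For a disjunction,
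$$(2^{\ell_1}-1)+(2^{\ell_2}-1)\le2^{\ell_1+\ell_2}-1.$$
For a strict until with $\ell_1=0$, the invariant is constant. The operator then acts on its target as $\mathsf F_{[a,b]}$ or $\mathsf F_{[a,a]}$, and nothing is copied. For $\ell_1\ge1$, rule (R1) gives size at most
$$(2^{\ell_1}-1)+2(2^{\ell_2}-1)\le2^{\ell_1+\ell_2}-1.$$
The last inequality is a rearrangement of $(2^{\ell_1}-2)(2^{\ell_2}-1)\ge0$.

(ii) *The formula.* Put
$$n=\ell-1,\quad N=2^\ell-1,\quad c_i=2^{\ell+i},\quad C=\sum_{i=1}^n c_i,\quad e_j=j\,(C+N+2).$$
Define positive read-once formulas by
$$\sigma_0=p_0,\qquad \sigma_i=(\mathsf F_{[e_i,e_i]}\,p_i)\ \mathsf{sU}_{[0,c_i]}\ \sigma_{i-1}\quad(1\le i\le n).$$
Let $\mu_\ell$ be $\sigma_n$ with every $p_j$ replaced by the same proposition $p$. It has size $\ell$, and its time bounds have $O(\ell)$ bits.

By the definition of $\Delta$,
$$\Delta(\sigma_n)=\Big\{\big(p_j,\ e_j+\textstyle\sum_{i\in S}c_i\big)\ :\ 0\le j\le n,\ S\subseteq\{j+1,\dots,n\}\Big\}.$$
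The numbers $c_i$ have distinct subset sums, and the intervals $[e_j,e_j+C]$ are pairwise disjoint. Hence these pairs carry $\sum_{j=0}^n2^{n-j}=N$ distinct delays.

*A step assignment that $\Phi$ cannot detect.* Suppose that $\Phi\equiv\mu_\ell$ is an STL formula with $|\Phi|<N$. Let
$$Y=\{\lfloor d\rfloor+1:(\alpha,d)\in D^\uparrow(\Phi)\},$$
so that $|Y|<N$. Some $(p_j,d)\in\Delta(\sigma_n)$ then has $1+d\notin Y$. Every width $c_i$ exceeds $N$, so Lemma 3 applies with $r=1$ and all sets $Z_{p_j}$ equal to $Y$. It gives a step assignment on which $\sigma_n$ is false at $0$ and true at $1$, and none of whose step times lies in $Y$.

*Merging the propositions.* The values of $\sigma_n$ at times $0$ and $1$ depend on $p_j$ only within $B_j=[e_j,e_j+C+1]$. For $1\le j\le n$, the interval $(e_{j-1}+C+1,\,e_j]$ contains $N+1$ integers. Choose one of them, $z_j$, outside $Y$. Set $z_0=0$ and $z_{n+1}=\infty$, and let $x_p$ agree with $x_{p_j}$ on $[z_j,z_{j+1})$.

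Since $B_j\subseteq[z_j,z_{j+1})$, the formula $\mu_\ell$ is false at $0$ and true at $1$ on this signal. The same then holds for $\Phi$. The signal is integral, and it changes only at the times $z_j$ and at step times, none of which lies in $Y$. This contradicts Lemma 1(ii). The argument applies to both time domains. ∎

**Proof of Theorem 5.** For each $p$, the delays paired with $p$ in $\Delta(\sigma)$ are a fixed number plus the subset sums of the widths of the strict untils whose target contains $p$. Genericity thus gives $|\Delta(\sigma)|=N(\sigma)$.

Suppose that $\Phi\equiv\sigma$ has single-variable atoms and $|\Phi|<N(\sigma)$. Define
$$Z_p=\{\lfloor d\rfloor+1:(\alpha,d)\in D^\uparrow(\Phi),\ \alpha\text{ reads }x_p\}.$$
Then $\sum_p|Z_p|<N(\sigma)$. Hence some $(p,d)\in\Delta(\sigma)$ has $1+d\notin Z_p$, and every $|Z_p|$ is smaller than every width.

Lemma 3 with $r=1$ gives a signal on which $\Phi$ is false at $0$ and true at $1$, and on which no variable $x_{p'}$ changes at a time in $Z_{p'}$. This contradicts Lemma 1(ii).

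For the last claim, a uniformly chosen integer subinterval of $[0,B]$ has any given width with probability at most $2/(B+2)$. Genericity fails only if the widths satisfy one of finitely many nontrivial linear equations, whose number depends only on the syntax tree. Each equation determines one width from the others, so it holds with probability at most $2/(B+2)$. A union bound finishes the proof. ∎

**Proof of Corollary 6.** Let $s_j\ge1$ be the number of occurrences of atoms and names in $\theta_j$, and let $S=\sum_js_j$. By induction, the unfolding of $\theta_j$ has size at most $s_1\cdots s_j$. Theorem 2 and the inequality of arithmetic and geometric means give
$$2^n\le s_1\cdots s_{k+1}\le\big(S/(k+1)\big)^{k+1},$$
which is the lower bound.

For the upper bound, cut the chain $\nu_n$ into $k+1$ consecutive pieces with at most $\lceil n/(k+1)\rceil$ operators each. Each piece after the first refers to the previous one by name. Treating names as atoms, Theorem 4(i) translates each piece with size at most $2^{\lceil n/(k+1)\rceil+1}\le4\cdot2^{n/(k+1)}$. ∎

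**Proof of Proposition 7.** We use the following result [14, Theorem 3]. Deciding whether a finite path satisfies an LTL formula with next and bounded until operators is in $\mathsf{AC}^1(\mathsf{logDCFL})$. This class is contained in $\mathsf{AC}^2\subseteq\mathsf{NC}^3$. The bounded until of [14] is our $\mathsf{sU}_{[0,b]}$.

Treat the atoms of the given formula as propositions. Write each $\mathsf{sU}_{[a,b]}$ as $a$ next operators applied to $\mathsf{sU}_{[0,b-a]}$. The result has length $O(mH)$, even with unary bounds. Its value at time $0$ is determined by the path formed by the instants $0,\dots,H$.

Fixing the formula in the $\mathsf{NC}^3$ circuit gives a circuit of fan-in two and depth $O(\log^3(mH))$, whose inputs are the truth values of the atoms $\alpha$ at times $t\le H$. Unfold this circuit into a Boolean formula, and replace each input by $\mathsf F_{[t,t]}\alpha$. ∎

**Proof of Lemma 8.** Fix a time $t$. The right side of (R3) says that $\varphi_1$ holds on $[t,t+a]$ and that, for some $t'\in[t+a,t+b]$, the formula $\varphi_2$ holds at $t'$ and $\varphi_1$ holds on $[t+a+1,t']$. This is the definition of the closed until.

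For (R4), unfold the definition of strict release. The formula $\varphi_2\,\mathsf{sR}_{[0,b-a]}\,\varphi_1$ holds at $s$ iff, for every $u\in[s,s+b-a]$, either $\varphi_1$ holds at $u$ or $\varphi_2$ holds somewhere in $[s,u)$.

Suppose that the until holds at $t$ with witness $t'$. Then $\mathsf F_{[a,b]}\varphi_2$ holds at $t$. Let $s\in[t,t+a]$ and $u\ge s$. If $u\le t'$, then $\varphi_1$ holds at $u$. Otherwise $t'\in[s,u)$, and $\varphi_2$ holds at $t'$. So the release holds at every such $s$.

Conversely, suppose that the right side holds at $t$. Let $t'$ be the first time in $[t+a,t+b]$ at which $\varphi_2$ holds. For $u\in[t,t+a]$, the release at $s=u$ forces $\varphi_1$ at $u$. For $u\in(t+a,t']$, the release at $s=t+a$ forces $\varphi_1$ at $u$, because $\varphi_2$ fails throughout $[t+a,u)$. Hence $t'$ is a witness. ∎

**Proof of Theorem 9.** First replace each atom-free subformula by $\top$ or $\neg\top$. Then translate bottom-up. At a closed until, apply (R3) if the original invariant is no larger than the original target, and (R4) otherwise. Finally, push the negations to the atoms.

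Let $\gamma=\log_23$. For $x\ge1$, the function $(x+1)^\gamma-x^\gamma$ is increasing, and it equals $2$ at $x=1$. By homogeneity,
$$x^\gamma+2y^\gamma\le(x+y)^\gamma\qquad\text{whenever }x\ge y\ge0.$$
Consider a binary operator whose operands have sizes $x\ge y$. Its translation contains one copy of the translation of the larger operand and at most two copies of that of the smaller one. The size bound follows by induction.

A subformula that contains an atom lies in the copied operand of at most $\log_2\ell$ untils, because the size at least doubles at each of them. It is therefore copied at most $\ell$ times. Constant operands are copied at most $2\ell$ times. Each rule application adds a constant number of operators, so the output has polynomial length and is computed in polynomial time. ∎

**Proof of Theorem 10.** It suffices to show that, for $b\ge1$, every strict formula $T$ over $p,q$ equivalent to $p\,\mathsf U_{[0,b]}\,q$ has size at least $3$. The bound $3^h$ then follows by induction on $h$.

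Suppose that $|T|\le2$, and put $T$ in strict normal form. We have
$$p\,\mathsf U_{[0,b]}\,\top\equiv p,\qquad \top\,\mathsf U_{[0,b]}\,q\equiv\mathsf F_{[0,b]}q.\tag{1}$$
So $T$ depends on both propositions, and it contains exactly one literal $\lambda_p$ of $p$ and one literal $\lambda_q$ of $q$. Let $\odot$ be the operator at their lowest common ancestor.

Every other binary operator above a literal has a constant operand. It therefore acts on its other operand as a constant, as the identity, or as some $\mathsf F_J$ or $\mathsf G_J$. The constant case is excluded, since $T$ depends on both propositions. Up to the order of the operands,
$$T\equiv C_0\big[\,C_1[\lambda_p]\odot C_2[\lambda_q]\,\big],$$
where each $C_i$ is a possibly empty sequence of $\mathsf F$ and $\mathsf G$ operators.

Suppose that $\odot$ is $\mathsf{sU}$ or $\mathsf{sR}$. Make the proposition in its right operand constantly true. That operand becomes constant. A strict until or release with a constant right operand is constant, whatever its left operand is. So $T$ becomes constant, contradicting (1).

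Hence $\odot$ is $\land$ or $\lor$. Make $q$ constantly true. By (1), the constant $C_2[\lambda_q]$ must be neutral for $\odot$, and $C_0[C_1[\lambda_p]]\equiv p$. Evaluating on constant signals shows that $\lambda_p=p$.

The operator $\mathsf F_{[u,v]}$ moves a rising step earlier by $v$ and a falling step earlier by $u$, and $\mathsf G_{[u,v]}$ does the reverse. Since $C_0[C_1[p]]$ moves neither kind of step, all intervals in $C_0$ and $C_1$ are $[0,0]$. Thus $T\equiv p\odot C_2[\lambda_q]$, whose value at time $0$ does not depend on $p$ at time $1$.

Now let $p$ be true at $0$, and let $q$ be false at $0$ and true at $1$. Then $p\,\mathsf U_{[0,b]}\,q$ holds at time $0$ iff $p$ holds at time $1$, a contradiction. ∎
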